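\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\t}{^{\top}}
\newcommand{\wP}{\widehat{P}}
\newcommand{\wN}{\widetilde{N}}

\title{A short proof of bounded deterioration for BFGS preconditioners
in the Newton method for symmetric eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergamaschi and Mart\'{\i}nez precondition the Newton correction equation for a
simple leftmost eigenpair of a symmetric matrix by successive BFGS updates. Their
main theorem states that, near the solution, the distance of the preconditioned
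Jacobian from the identity grows at each step by at most $K\sqrt{\|e_k\|}$, where
$e_k$ is the eigenvector error. We give a short proof based on one observation: the
update replaces a quotient of quadratic forms by a weighted mean of $1$ and an earlier
quotient. Under the assumptions of the original proof (a close starting vector, exact
corrections and no restart) we obtain the stronger bound $K\|e_k\|$, with $K$ independent
of $k$. The original bound is also proved for inexact corrections, if the iteration
converges linearly and the relative inner residuals are $O(\sqrt{\|e_k\|})$.
\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric matrix of order $n\ge2$ with eigenvalues
\[ \lambda_1<\lambda_2\le\ldots\le\lambda_n \]
and orthonormal eigenvectors $v_1,\ldots,v_n$. In applications such as structural
vibration, $A$ is large, sparse and symmetric positive definite (SPD), and only a few of
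its leftmost eigenpairs are wanted.

The Newton method on the unit sphere approximates $v_1$ by unit vectors $u_k$. With
\[ \theta_k=u_k\t Au_k,\qquad r_k=Au_k-\theta_ku_k,\qquad
   J_k=(I-u_ku_k\t)(A-\theta_kI)(I-u_ku_k\t), \]
one step reads
\begin{equation}\label{newton}
 J_ks_k=-r_k,\quad s_k\perp u_k,\qquad u_{k+1}=\frac{u_k+s_k}{\|u_k+s_k\|}.
\end{equation}
The linear system in (\ref{newton}) is the correction equation of the Jacobi--Davidson
method \cite{SV}. Near $v_1$ it can be solved by preconditioned conjugate gradients
\cite{Notay}.

Quasi-Newton updates of a preconditioner were analyzed in \cite{BBMP,BBM} for nonlinear
systems with a nonsingular Jacobian; see \cite{Survey,BMM} for later developments.
That analysis does not cover (\ref{newton}), because $J_k$ is singular and its kernel
moves with $k$. Bergamaschi and Mart\'{\i}nez \cite{BM} treated this case. Let $P_k$ be
their BFGS preconditioner, and put $E_k=I-J_k^{1/2}P_kJ_k^{1/2}$ and $e_k=u_k-v_1$. Their
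main result \cite[Theorem 3.7]{BM} is the \emph{bounded deterioration} estimate
\begin{equation}\label{old}
 \|E_{k+1}\|\le\|E_k\|+K\sqrt{\|e_k\|}
\end{equation}
for $u_0$ close to $v_1$. The proof assumes linear convergence and uses the identity
$J_ks_k=-r_k$. It rests on five lemmas, which bound the spectrum of $J_k$, the
preconditioner, the step, $J_{k+1}-J_k$ and $J_{k+1}^{1/2}-J_k^{1/2}$. The constant $K$
obtained there contains a factor $2^k$. We are not aware of another proof of (\ref{old}).

The purpose of this note is to prove the theorem without those estimates. We compare the
preconditioner with $(J_k+u_ku_k\t)^{-1}$, which is a smooth function of $u_k$, and we
express $\|E_k\|$ through a quotient of quadratic forms. Square roots of matrices then
disappear from the argument. A single lemma on this quotient is applied twice: on $\R^n$
it bounds the preconditioners, and on $u_k^\perp$ it gives the theorem. Under the same
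assumptions, the outcome is (\ref{old}) with $\|e_k\|$ in place of its square root and
with $K$ independent of $k$.

The ingredients are classical. That the BFGS update preserves bounds on the eigenvalues
relative to a fixed SPD matrix is due to Fletcher \cite{Fletcher}. Our Lemma~\ref{mean}
is this fact on a subspace, and its proof is essentially the computation made for the
dual (DFP) formula by Rodomanov and Nesterov \cite[Lemma 2.1]{RN}. The same mechanism
appears in \cite{BM} as a compression of $E_k$ by an orthogonal projector. Summing the
deterioration along a linearly convergent sequence goes back to Broyden, Dennis and
Mor\'e \cite{BDM}. Removing a kernel by a rank-one term is a standard device; for low-rank
modifications of the eigenvalue Jacobian see \cite{WSS}. A uniform bound followed by a
one-step estimate is also used for BFGS matrices on moving subspaces in the saddle-point
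method of \cite[Appendix A.2]{YZZ}. Our contribution is the way these tools are combined
for (\ref{newton}), and the sharper estimate that results. No result from these papers
is needed in the proofs.

Section 2 recalls the preconditioner. Section 3 contains the proof and its extension to
further eigenpairs. Section 4 deals with inexact corrections, and Section 5 concludes.

\section{BFGS update of the preconditioner}

For a symmetric matrix $H$ and vectors $s,r$ with $s\t r\ne0$, define
\begin{equation}\label{bfgs}
 \mathcal{B}(H,s,r)=-\frac{ss\t}{s\t r}
 +\Bigl(I-\frac{sr\t}{s\t r}\Bigr)H\Bigl(I-\frac{rs\t}{s\t r}\Bigr).
\end{equation}
Fix an SPD matrix $\wP_0$. In \cite{BM} it is the inverse of an incomplete Cholesky
factorization of $A$. The preconditioners of \cite{BM} are
\begin{equation}\label{update}
 \wP_{k+1}=\mathcal{B}(\wP_k,s_k,r_k),\qquad
 P_k=(I-u_ku_k\t)\wP_k(I-u_ku_k\t).
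\end{equation}
The iteration stops if $r_k=0$, so $r_k\neq0$ whenever an update is made. Note that
$r_k\perp u_k$.

\section{Theoretical analysis}

\subsection{The smallest eigenpair}

As in \cite{BM}, we assume that for some $\rho<1$
\begin{equation}\label{conv}
 \|e_{k+1}\|\le\rho\|e_k\|,\qquad k=0,1,\ldots
\end{equation}
Remark~\ref{auto} shows that this is automatic for exact corrections near $v_1$. In
particular, $\|u_{k+1}-u_k\|\le2\|e_k\|$.

\medskip\noindent{\bf Notation.}
Norms are Euclidean, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.
Following \cite[Remark 3.1]{BM}, $\|E_k\|$ is the norm of $E_k$ on its invariant subspace
$u_k^\perp$. All other matrix norms are taken on $\R^n$. For $H$ symmetric, $N$ SPD and
$z\ne0$ we write
\[ \phi(H,N,z)=\frac{z\t Hz}{z\t Nz}. \]

\medskip
The first lemma provides the matrix with which $\wP_k$ will be compared.

\begin{lemma}\label{smooth}
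Let $J(u)=(I-uu\t)\bigl(A-(u\t Au)I\bigr)(I-uu\t)$. There are $\delta\in(0,1/4]$ and
$m,L>0$, depending only on $A$, such that on the ball $\|u-v_1\|\le\delta$ the matrix
$N(u)=(J(u)+uu\t)^{-1}$ exists, satisfies $mI\preceq N(u)\preceq m^{-1}I$, and is
Lipschitz with constant $L$.
\end{lemma}

\begin{proof}
The symmetric matrix $J(u)+uu\t$ is a polynomial in $u$. At $v_1$ it equals
$A-\lambda_1I+v_1v_1\t$, whose eigenvalues $1,\lambda_2-\lambda_1,\ldots,\lambda_n-\lambda_1$
are positive. Hence it is SPD on a small closed ball, and its inverse is SPD and smooth
on this compact convex set.
\end{proof}

Let $\|e_0\|<\delta$ and put $N_k=N(u_k)$. Since $(J_k+u_ku_k\t)s_k=-r_k$, we have
\begin{equation}\label{facts}
 mI\preceq N_k\preceq m^{-1}I,\qquad \|N_{k+1}-N_k\|\le2L\|e_k\|,\qquad s_k=-N_kr_k .
\end{equation}
On $u_k^\perp$ the matrices $J_k$ and $N_k$ are SPD and inverse to each other. So
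$x\mapsto z=J_k^{1/2}x$ is a bijection of $u_k^\perp$, with $z\t N_kz=x\t x$ and
$z\t\wP_kz=x\t(I-E_k)x$. Therefore
\begin{equation}\label{norm}
 \|E_k\|=\max_{0\ne z\perp u_k}\bigl|\phi(\wP_k,N_k,z)-1\bigr|.
\end{equation}

The second lemma describes the effect of an update on $\phi$.

\begin{lemma}\label{mean}
Let $H$ be symmetric, $N$ SPD, $r\ne0$, $s=-Nr$ and $H_+=\mathcal{B}(H,s,r)$. Let $S$ be
a subspace containing $r$, and $\mathcal{I}$ an interval containing $1$. If
$\phi(H,N,\cdot)$ maps $S\setminus\{0\}$ into $\mathcal{I}$, then so does
$\phi(H_+,N,\cdot)$.
\end{lemma}

\begin{proof}
Put $\alpha=-s\t r=r\t Nr>0$. Write a nonzero $z\in S$ as $z=\tau r+x$ with
$\tau=s\t z/s\t r$. Then $x\in S$ and $r\t Nx=-s\t x=0$. By (\ref{bfgs}),
\[ \phi(H_+,N,z)=\frac{\alpha\tau^2+x\t Hx}{\alpha\tau^2+x\t Nx}. \]
This equals $1$ if $x=0$. Otherwise it is a weighted mean of $1$ and $\phi(H,N,x)$.
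\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $u_k$ and $P_k$ be given by (\ref{newton}) and (\ref{update}), and assume
(\ref{conv}). There are $\delta>0$, depending only on $A$, and $K$, depending only on
$A$, $\|\wP_0\|$ and $\rho$, such that if $\|e_0\|<\delta$ then every $\wP_k$ is SPD and
\begin{equation}\label{new}
 \|E_{k+1}\|\le\|E_k\|+K\|e_k\|\le\|E_k\|+K\sqrt{\|e_k\|},\qquad k=0,1,\ldots
\end{equation}
\end{theorem}

\begin{proof}
Take $\delta,m,L$ from Lemma~\ref{smooth}.

\emph{Step 1: the whole space.} Suppose that $\wP_k$ is SPD and $\wP_k\preceq bN_k$ with
$b\ge1$. Apply Lemma~\ref{mean} with $S=\R^n$ and $\mathcal{I}=(0,b]$. It shows that
$\wP_{k+1}$ is SPD and, with (\ref{facts}), that
\[ \wP_{k+1}\preceq bN_k\preceq b\bigl(1+2L\|e_k\|/m\bigr)N_{k+1}. \]
For $k=0$ we may take $b=b_0=\max\{1,\|\wP_0\|/m\}$. Since
$\sum_k\|e_k\|\le\delta/(1-\rho)$, induction gives
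\[ \|\wP_k\|\le C:=\frac{b_0}{m}\exp\Bigl(\frac{2L\delta}{m(1-\rho)}\Bigr)
   \qquad\text{for all }k. \]

\emph{Step 2: the subspace $u_k^\perp$.} Apply Lemma~\ref{mean} with $S=u_k^\perp$ and
$\mathcal{I}=[1-\|E_k\|,1+\|E_k\|]$. By (\ref{norm}),
\begin{equation}\label{frozen}
 \bigl|\phi(\wP_{k+1},N_k,y)-1\bigr|\le\|E_k\|\qquad\text{for }0\neq y\perp u_k .
\end{equation}
Let $z\perp u_{k+1}$ be a unit vector, and let $y=z-(u_k\t z)u_k$ be its projection on
$u_k^\perp$. Then $\|z-y\|=|(u_k-u_{k+1})\t z|\le2\|e_k\|\le1/2$, so $1/2\le\|y\|\le1$ and
\[ |z\t\wP_{k+1}z-y\t\wP_{k+1}y|\le4C\|e_k\|,\qquad
   |z\t N_{k+1}z-y\t N_ky|\le(2L+4/m)\|e_k\|. \]
Moreover $0<y\t\wP_{k+1}y\le C$, $z\t N_{k+1}z\ge m$ and $y\t N_ky\ge m/4$. Hence
\[ \bigl|\phi(\wP_{k+1},N_{k+1},z)-\phi(\wP_{k+1},N_k,y)\bigr|\le K\|e_k\|,\qquad
   K=\frac{4C}{m}+\frac{4C(2L+4/m)}{m^2}. \]
Add this to (\ref{frozen}) and maximize over $z$. By (\ref{norm}) we obtain the first
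inequality in (\ref{new}). The second holds because $\|e_k\|<1$.
\end{proof}

Since $K$ does not depend on $k$, the estimate can be summed:
\[ \|E_k\|\le\|E_0\|+\frac{K}{1-\rho}\,\|e_0\|\qquad\text{for all }k. \]
Thus the preconditioned Jacobians stay close to the identity if the first one is close
to it and $\|e_0\|$ is small.

The following remarks concern the hypotheses and are not needed for the proof.

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem 3.7]{BM}, also under two other readings of that
statement. First, the norm of $E_k$ on all of $\R^n$ is $\max\{1,\|E_k\|\}$, because
$E_ku_k=u_k$, so it satisfies (\ref{new}) as well. Second, the proof in \cite{BM} works
with the update $\mathcal{B}(\wP_k,s_k,-J_ks_k)$. For this update our proof applies to
arbitrary nonzero steps $s_k\perp u_k$ for which (\ref{conv}) holds: replace $r_k$ by
$-J_ks_k$ in (\ref{facts}).
\end{remark}

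\begin{remark}
In \cite{BM} the matrix $\wP_0$ is fixed and a bound $\|E_0\|<\delta_0$ is assumed. We do
not need $\delta_0$. On the other hand, the constants cannot depend on $\wP_0$ through
$\delta_0$ alone. Adding $t\,u_0u_0\t$ to $\wP_0$ changes neither $E_0$ nor the iterates,
but it adds $t\,u_0u_0\t$ to $\wP_1$. As $J_1^{1/2}u_0\ne0$, we get $\|E_1\|\to\infty$
for $t\to\infty$. This explains why Step 1 is carried out on all of $\R^n$, whereas
\cite[Lemma 3.3]{BM} controls $\wP_k$ only on $u_k^\perp$.
\end{remark}

\begin{remark}\label{auto}
After a reduction of $\delta$, assumption (\ref{conv}) follows from (\ref{newton}). Indeed,
$\theta_k-\lambda_1=e_k\t(A-\lambda_1I)e_k$ and $v_1\t e_k=-\|e_k\|^2/2$, so
\[ r_k=(A-\lambda_1I)e_k-(\theta_k-\lambda_1)u_k=N(v_1)^{-1}e_k+O(\|e_k\|^2). \]
By Lemma~\ref{smooth}, $s_k=-N_kr_k=-e_k+O(\|e_k\|^2)$. Hence
$u_k+s_k=v_1+O(\|e_k\|^2)$ and $\|e_{k+1}\|=O(\|e_k\|^2)$.
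\end{remark}

\subsection{Further eigenpairs}

Suppose that $v_1,\ldots,v_{j-1}$ are known exactly and that $\lambda_j<\lambda_{j+1}$.
To compute $v_j$, one takes $u_0$ in $\mathcal{V}=\{v_1,\ldots,v_{j-1}\}^\perp$. The
projector $I-u_ku_k\t$ in $J_k$ and $P_k$ is replaced by $I-QQ\t$, where
$Q=[v_1\ \ldots\ v_{j-1}\ u_k]$, and $s_k$ is taken orthogonal to the columns of $Q$.

The subspace $\mathcal{V}$ is invariant under $A$ and contains all $u_k$, $r_k$ and $s_k$.
By (\ref{bfgs}), the compressions of the matrices $\wP_k$ to $\mathcal{V}$ again satisfy
(\ref{update}). We may therefore apply Theorem~\ref{main} to the restriction of $A$ to
$\mathcal{V}$. This gives (\ref{new}) with $e_k=u_k-v_j$ and with $\|E_k\|$ taken on
$\mathcal{V}\cap u_k^\perp$.

\section{Inexact solution of the correction equation}

In practice the linear system in (\ref{newton}) is solved approximately. The proof above
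tolerates an error that decreases with $\|e_k\|$.

\begin{corollary}\label{inexact}
Fix $\gamma>0$ and $0<p\le1$. In (\ref{newton}), replace $J_ks_k=-r_k$ by
\[ \|J_ks_k+r_k\|\le\gamma\|e_k\|^p\|r_k\|, \]
keeping $s_k\perp u_k$, and assume (\ref{conv}). There are $\delta>0$ and $K$, depending
only on $A$, $\|\wP_0\|$, $\rho$, $\gamma$ and $p$, such that if $\|e_0\|<\delta$ then the
updates (\ref{update}) are well defined and
\[ \|E_{k+1}\|\le\|E_k\|+K\|e_k\|^p,\qquad k=0,1,\ldots \]
In particular, (\ref{old}) holds if $p\ge1/2$.
\end{corollary}

\begin{proof}
Write $r=r_k$ and $f=s_k+N_kr=N_k(J_ks_k+r)$. We correct $N_k$ by Powell's symmetric
formula \cite{Powell}:
\[ \wN_k=N_k-\frac{fr\t+rf\t}{\|r\|^2}+\frac{f\t r}{\|r\|^4}\,rr\t . \]
Then $\wN_kr=N_kr-f=-s_k$ and
$\|\wN_k-N_k\|\le3\|f\|/\|r\|\le3\gamma m^{-1}\|e_k\|^p$. If the iteration stops at step
$k$, put $\wN_k=N_k$. For small $\delta$, the matrices $\wN_k$ satisfy (\ref{facts}) with
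$m/2$ in place of $m$ and $O(\|e_k\|^p)$ in place of $2L\|e_k\|$.

Since $\sum_k\|e_k\|^p\le\delta^p/(1-\rho^p)$, Steps 1 and 2 apply with $\wN_k$ in place of
$N_k$. They show that the $\wP_k$ are SPD and uniformly bounded, and that
\[ \varepsilon_{k+1}\le\varepsilon_k+O(\|e_k\|^p),\qquad\text{where}\quad
   \varepsilon_k=\max_{0\ne z\perp u_k}\bigl|\phi(\wP_k,\wN_k,z)-1\bigr|. \]
Finally, $\varepsilon_k=\|E_k\|+O(\|e_k\|^p)$ by (\ref{norm}) and the bound on
$\wN_k-N_k$. All implied constants are independent of $k$.
\end{proof}

\begin{remark}
For the update (\ref{update}), assumption (\ref{conv}) alone does not imply (\ref{old}).
Take $A=\operatorname{diag}(1,4)$, $\wP_0=A^{-1}$ and $u_0=(\cos t,\sin t)\t$, and let
each $s_k$ be half of the exact correction. With $w=(-\sin t,\cos t)\t$ we find
\[ J_0=3\cos2t\;ww\t,\qquad r_0=\tfrac32\sin2t\;w,\qquad s_0=-\tfrac14\tan2t\;w . \]
A step changes the angle $t$ into $t/2+O(t^3)$, so (\ref{conv}) holds with $\rho=2/3$ for
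small $t\neq0$. Moreover
\[ \wP_1=(u_0\t\wP_0u_0)\,u_0u_0\t+\frac{ww\t}{6\cos2t}. \]
As $t\to0$, both $J_0$ and $J_1$ tend to $\operatorname{diag}(0,3)$, and $\wP_1$ tends to
$\operatorname{diag}(1,1/6)$. Thus $\|E_0\|\to1/4$ and $\|E_1\|\to1/2$, while
$\|e_0\|\to0$.
\end{remark}

\section{Concluding remarks}

The bounded deterioration theorem of \cite{BM} follows from the smoothness of
$(J(u)+uu\t)^{-1}$ and from the averaging property in Lemma~\ref{mean}. For exact
corrections near a simple eigenpair, the deterioration is linear in the eigenvector
error and the constant is uniform in $k$. Corollary~\ref{inexact} covers inner tolerances
that decrease like a power of this error. The implementation in \cite{BM} uses a fixed
inner tolerance and keeps only a limited number of updates, and our results do not
cover those two features.

\end{document}
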